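\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\var}{\operatorname{var}}
\newcommand{\bn}{\mathbf n}
\newcommand{\bK}{\mathbf K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}

\title{Exactly how much stratification may hurt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klaassen and Lenstra gave lower and upper bounds for the minimax variance of stratified sampling without replacement from a dichotomous population, for special population fractions and a restricted class of allocations. We determine this variance exactly, for all fractions and over all allocations. Whenever proportional allocation is possible, it is the only minimax allocation, for all fractions at once. When it is not possible, some rounding of it is minimax.
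\end{abstract}

\noindent{\bf Key words:} apportionment, minimax, proportional allocation, stratified sampling

\noindent{\bf AMS subject classification:} Primary: 62D05; Secondary: 62C20

\section{Prologue}

{\em `An academic curiosity'} was the verdict of Cochran (1963) on the possibility that a stratified sample, however well allocated, is less precise than a simple random sample of the same size. The possibility arises in sampling without replacement, and goes back to Armitage (1947) and Evans (1951). Klaassen and Lenstra (2008), KL from here on, to whom we owe these references, measured it by means of a game. The Statistician divides a sample over the strata, after which Nature divides a given number of red balls over the strata so as to maximize the variance. The final theorem of KL encloses the minimax variance between two bounds. It assumes that both the sample and the red balls can be divided in exact proportion to the strata sizes, and it bars the Statistician from certain allocations.

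One might doubt that the game has a simple solution. The finite population corrections treat small and large strata differently, so that even for strata of identical composition the best real-valued sample sizes are in general not proportional. But balls come whole. A small stratum may deserve part of an extra draw; we shall see that, once Nature's reply is taken into account, it never deserves a whole one.

Like KL, we keep to a dichotomous population and the usual estimator. Our main result, Theorem~\ref{main}, replaces their two bounds by an equality, admits every allocation and every number of red balls, and identifies the optimal moves of both players. Theorems~\ref{transfer} and~\ref{general} also drop the divisibility assumption on the sample. On the way we find the best constants for their lower bound.

\section{The Minimax Variance}

An urn holds $N$ balls, $K=pN$ of them red, with $0<K<N$. It is divided into $m\ge2$ strata of known sizes $N_j\ge2$. Fix a sample size $n$ with $m\le n<N$ and put $f=n/N$. An {\em allocation} is an integer vector $\bn=(n_1,\dots,n_m)$ with $1\le n_j\le N_j$ and sum $n$; it is {\em proportional} if $n_j=fN_j$ for all $j$. A {\em distribution} is an integer vector $\bK=(K_1,\dots,K_m)$ with $0\le K_j\le N_j$ and sum $K$; here $K_j$ is the number of red balls in stratum $j$.

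Let $Y_j$ count the red balls among $n_j$ drawn without replacement from stratum~$j$, independently for different $j$, and let $Y$ count those among $n$ drawn without replacement from the whole urn. With $c_L(k)=k(L-k)/(L-1)$, the hypergeometric variance formula gives
\begin{equation}\label{V}
V(\bn,\bK):=\var\sum_{j=1}^m\frac{N_j}{N}\frac{Y_j}{n_j}
=\frac1{N^2}\sum_{j=1}^m\Bigl(\frac{N_j}{n_j}-1\Bigr)c_{N_j}(K_j).
\end{equation}
We study
\[
R(\bn)=\max_{\bK}V(\bn,\bK)\qquad\text{and}\qquad \cM=\min_{\bn}R(\bn),
\]
where all distributions and all allocations compete. The yardstick of KL is
\[
\cB=\frac{N-1}{N-m}\var\frac Yn=\frac{N-n}{N-m}\,\frac{p(1-p)}n .
\]
Their Theorem 5 assumes that all $fN_j$ and all $pN_j$ are integers, and states that
\begin{equation}\label{KL}
\cB\le\min_{\bn}{}^{\!*}\,R(\bn)\le
\cB+\frac14\cdot\frac{N-n}{(N-m)nN^2}\sum_{j=1}^m\frac{N-mN_j}{N_j-1},
\end{equation}
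where the star confines $\bn$ to allocations that are proportional or have $n_j\le\frac34N_j$ for all $j$.

This restriction comes from their Theorem 3, by which $V\ge\cB$ if $K_j=pN_j$ and $n_j\le\frac34N_j$ for all $j$. We first show that a condition on the total sample size alone will do.

\begin{thm}\label{twothirds}
If $K_j=pN_j$ for all $j$ and $n\le\frac23N$, then
\[
V(\bn,\bK)\ge\cB\qquad\text{for every allocation }\bn,
\]
with equality if and only if $N_j=N/m$ and $n_j=n/m$ for all $j$. Neither the constant $\frac23$ here nor the constant $\frac34$ in Theorem 3 of KL can be increased.
\end{thm}

Thus the even distribution of the red balls does not always force a variance of $\cB$, and for most $p$ it does not exist. To find $\cM$ we have to let Nature answer each allocation separately. The result is a rule that does not involve $p$.

\begin{thm}\label{transfer}
If an allocation $\bn$ satisfies
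\begin{equation}\label{move}
\frac{n_j-1}{N_j}\ge\frac{n_i+1}{N_i},
\end{equation}
and $\bn'$ results from moving one draw from stratum $j$ to stratum $i$, then
\[
R(\bn')\le R(\bn)\qquad\text{for every }p,
\]
i.e., bringing two sampling fractions closer, without reversing their order, never hurts in the worst case.

Consequently, for each allocation there is a {\em nearly proportional} one that is at least as good for all $p$ simultaneously. Here `nearly proportional' means that, for some real $y$, $|n_j-yN_j|<1$ for all $j$.
\end{thm}

This is an analogue of the principle of transfers for incomes (Dalton, 1920). For strata of equal size it shows that, for every $n$ and $p$, it is minimax to let the sample sizes differ by at most one.

To describe Nature's move, arrange the $N$ numbers
\[
\frac{i}{N_j-1},\qquad i=0,\dots,N_j-1,\quad j=1,\dots,m,
\]
as $\tau_1\le\dots\le\tau_N$, breaking ties arbitrarily. Let $K_j^\circ$ be the number of the first $K$ that come from stratum $j$. This $\bK^\circ$ is the apportionment of $K$ seats, by the method of Adams, among states with populations $N_j-1$ (cf.\ Balinski and Young, 1982). For any $t\in[\tau_K,\tau_{K+1}]$ we have
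\[
\theta_j:=K_j^\circ-t(N_j-1)\in[0,1].
\]
With $\Theta=\sum_j\theta_j$, define
\begin{equation}\label{A}
\cA=\cB+\frac{N-n}{nN^2}\Biggl(\sum_{j=1}^m\frac{\theta_j(1-\theta_j)}{N_j-1}-\frac{\Theta(m-\Theta)}{N-m}\Biggr).
\end{equation}
By (\ref{Amax}) below, $\cA$ depends neither on $t$ nor on the way ties are broken.

\begin{thm}\label{main}
Suppose that the proportional allocation $\bn^\circ$ exists, i.e., that all $fN_j$ are integers. Then, for every $p$,
\[
\cM=R(\bn^\circ)=V(\bn^\circ,\bK^\circ)=\cA,
\]
and $R(\bn)>\cA$ for every other allocation $\bn$. If all $pN_j$ are integers as well, then $K_j^\circ=pN_j$ and
\begin{equation}\label{exact}
\cM=\cB+p(1-p)\cdot\frac{N-n}{(N-m)nN^2}\sum_{j=1}^m\frac{N-mN_j}{N_j-1}.
\end{equation}
\end{thm}

So the star in (\ref{KL}) can be removed, and the minimax variance lies a fraction $4p(1-p)$ of the way from the lower bound to the upper bound. For strata of unequal sizes the lower bound in (\ref{KL}) is never attained, and the upper bound only at $p=\frac12$. As to scope, for $N_1=1000$, $N_2=1010$ and $n=201$, the bounds (\ref{KL}) cover 9 values of $p$, while Theorem~\ref{main} covers all 2009.

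For general $p$ the value may fall below $\cB$. If the strata have equal sizes and $m$ divides $n$, we may take all $\theta_j\in\{0,1\}$. Then $\Theta$ is the remainder of $K$ on division by $m$, and
\[
\cM=\cB-\frac{(N-n)\,\Theta(m-\Theta)}{(N-m)nN^2}.
\]
The value for $\Theta=0$ is in KL, Theorems 3 and 4.

Earlier optimality results for allocations concern other problems. Aggarwal (1959) treats Bayes and minimax procedures, and Stenger (1989) asymptotically minimax ones, for real-valued populations. Sieradzki and Zieli\'nski (2019) consider a dichotomous population with two strata, but average over the distributions with given $p$ instead of maximizing. Pukelsheim (1997) uses apportionment methods to round allocations, and Wright (2012) uses one to find the best integer allocation when the strata variances are known.

Knowing the strata variances amounts to letting Nature move first. The comparison of marginal gains that underlies Wright's method shows that this is often of no help.

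\begin{thm}\label{saddle}
Suppose that all $fN_j$ are integers, and that

(a) all $pN_j$ are integers, or

(b) $n\le K\le N-n$.

\noindent Then for all $\bn$ and $\bK$
\[
V(\bn^\circ,\bK)\le\cA\le V(\bn,\bK^\circ),
\]
i.e., Nature may announce $\bK^\circ$ in advance without loss.
\end{thm}

In these cases the Statistician gains nothing by choosing the allocation at random either. Some condition like (a) or (b) is needed. For $N_1=2$, $N_2=8$, $n=5$ and $K=2$, the values of $N^2V$ are
\[
\begin{array}{c|ccc}
 &\bK=(2,0)&\bK=(1,1)&\bK=(0,2)\\ \hline
\bn=(1,4)&0&2&12/7\\
\bn=(2,3)&0&5/3&20/7
\end{array}
\]
with minimax $2$ and maximin $12/7$. Hence Theorem~\ref{main} cannot be proved in general by exhibiting a saddle point.

It remains to find $\cM$ when there is no proportional allocation. For $\lambda\ge0$, an integer $L\ge2$ and real $x\in(0,L]$, put
\begin{equation}\label{phi}
\phi_L(x)=\max_{k\in\{0,\dots,L\}}\Bigl\{\Bigl(\frac Lx-1\Bigr)c_L(k)-\lambda k\Bigr\}.
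\end{equation}
This is what Nature can earn in a stratum of size $L$ with sample size $x$, if red balls cost $\lambda$ apiece. Let $S(\lambda)$ be the sum of the $N-n$ smallest of the $N-m$ numbers
\[
\phi_{N_j}(\nu)-\phi_{N_j}(\nu+1),\qquad \nu=1,\dots,N_j-1,\quad j=1,\dots,m.
\]

\begin{thm}\label{general}
For arbitrary $N_1,\dots,N_m$, $n$ and $K$,
\begin{equation}\label{formula}
\cM=\frac1{N^2}\min_{\lambda\ge0}\bigl\{\lambda\min(K,N-K)+S(\lambda)\bigr\},
\end{equation}
and the minimum is attained at one of the numbers
\[
\frac{N_j-\nu}{\nu}\cdot\frac{N_j-2k+1}{N_j-1},\qquad \nu,k\in\{1,\dots,N_j\},\quad j=1,\dots,m.
\]
Moreover, let $H$ be the sum of $1/N_j$ over those $j$ for which $fN_j$ is not an integer. If $fN_j\ge1$ for all $j$, then every allocation $\bn$ obtained by rounding each $fN_j$ up or down satisfies
\begin{equation}\label{round}
\cA-\frac H{n^2}\le\cM\le R(\bn)\le\cA+\frac{3N^2H}{2n^3(N-n)}.
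\end{equation}
\end{thm}

Formula (\ref{formula}) is not a closed form, but it requires at most $N^2$ values of $\lambda$, whatever the number of strata. The bounds (\ref{round}) coincide in the situation of Theorem~\ref{main}. They also imply that, for $p,f\in[\varepsilon,1-\varepsilon]$ and $\min_jN_j\ge1/\varepsilon$,
\begin{equation}\label{asym}
\frac{\cM}{\var(Y/n)}=1+\frac{m-1}{N-m}\Bigl(1+O\Bigl(\frac1{\min_jN_j}\Bigr)\Bigr),
\end{equation}
with a constant that depends on $\varepsilon>0$ only. {\em For large strata, the relative loss $(m-1)/(N-m)$ found by KL is the true price of stratification, with no divisibility assumption at all.}

Finally, $R$ and $\cM$ do not change if Nature may give the balls arbitrary values in $[0,1]$ with integer sum $K$. The variance is a convex function of these values, and the extreme points of $\{z\in[0,1]^N:\sum_i z_i=K\}$ are the dichotomous populations.

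\section{Justifications}

Throughout, $r=1/f-1=(N-n)/n$.

\begin{proof}[Proof of Theorem \ref{twothirds}]
KL apply Jensen's inequality to a function of two variables on a region where it is convex. We compare the same function with one tangent plane, and use integrality outside that region. Put
\[
s_j=\frac{1-1/N_j}{1-m/N},\qquad y_j=\frac{n_j}{N_j},\qquad
G(s,y)=\frac{1/y-1}{s}-r+r(s-1)+\frac{y-f}{f^2}.
\]
With weights $N_j/N$, the $s_j$ have mean $1$ and the $y_j$ have mean $f$. So (\ref{V}) gives
\[
V-\cB=\frac{p(1-p)}{N-m}\sum_{j=1}^m\frac{N_j}N\,G(s_j,y_j).
\]
As $G(1,f)=0$, it suffices to prove $G(s,y)>0$ for $(s,y)=(s_j,y_j)\ne(1,f)$. Note that $r\ge\frac12$ and $s>1-1/N_j\ge\frac12$. With $e=1/s-1$ and $d=1/y-1/f$, which are not both zero, we have
\[
G=rse^2+de+yd^2 .
\]
This is positive whenever $4rsy>1$.

If $sy\ge f$, then $4rsy\ge4(1-f)>1$. If $sy<f$ and $y\le f$, then $d\ge0$ and $e+yd=1/s-y/f>0$, so $G=rse^2+d(e+yd)>0$. There remains $sy<f<y$, where $e>0>d$. We distinguish three cases.
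\begin{itemize}
\item Let $y\le\frac34$. If $rs\le1/y-1$, then $G=e(1/y-1-rs)+yd^2>0$. Otherwise $4rsy>4(1-y)\ge1$.
\item Let $\frac34<y<1$. Then $n_j\le N_j-1$, so $s>y$ and $4rsy>2y^2>1$.
\item Let $y=1$. Then $G=r(s+r-1)>0$.
\end{itemize}

For the constants, take $m=2$, $p=\frac12$, $N_1=L=4a+2$ and $n_1=\nu=3a+2$, with $a\ge0$ a fixed integer. Let $N\to\infty$ through even values, with $N/n\to x>1$. We have
\[
4N^2(V-\cB)=\frac{L^2(L-\nu)}{(L-1)\nu}
+\frac{(N-L)^2}{N-L-1}\Bigl(\frac{N-L}{n-\nu}-1\Bigr)
-\frac{N^2}{N-2}\Bigl(\frac Nn-1\Bigr).
\]
The factors in front of the two brackets are $N-L+1+o(1)$ and $N+2+o(1)$, and $N$ times the difference of the brackets tends to $\nu x^2-Lx$. The limit is therefore
\[
P(x)=\nu x^2-(2L+1)x+L+1+\frac{L^2(L-\nu)}{(L-1)\nu}.
\]
For $a=0$ this is $(2x-3)(x-1)$, which is negative whenever $\frac23<1/x<1$. So $\frac23$ cannot be increased.

For general $a$ the discriminant of $P$ is $1-4(L-\nu)/(L-1)=1/(4a+1)>0$. Hence $P(x)<0$ at $x=(2L+1)/(2\nu)$, where $1/x<\nu/L$. For large $N$ we then have $V<\cB$, while both sampling fractions are at most $\nu/L$. As $\nu/L\to\frac34$ for $a\to\infty$, the constant $\frac34$ cannot be increased either.
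\end{proof}

The other proofs rest on three lemmas. The first describes Nature's choice within one stratum. It uses the increments
\begin{equation}\label{incr}
c_L(k)-c_L(k-1)=1-\frac{2(k-1)}{L-1},\qquad k=1,\dots,L.
\end{equation}

\begin{lem}\label{one}
Let $L\ge2$, $t\in[0,1]$ and $k\in\{0,\dots,L\}$ satisfy $\theta:=k-t(L-1)\in[0,1]$. Then $k$ maximizes $i\mapsto c_L(i)-(1-2t)i$ on $\{0,\dots,L\}$, and
\begin{gather}
c_L(k)=(L-1)t(1-t)+t(1-\theta)+(1-t)\theta+\frac{\theta(1-\theta)}{L-1},\label{cid}\\
(1-t)^2\theta\le c_L(k)-Lt(1-t)\le t^2+(1-t)^2.\label{cbd}
\end{gather}
\end{lem}

\begin{proof}
By (\ref{incr}), the increment of the function at $i$ is $2\bigl(t-(i-1)/(L-1)\bigr)$. This is nonnegative for $i\le k$ and nonpositive for $i>k$. Multiplying $k=t(L-1)+\theta$ by $L-k=(1-t)(L-1)+1-\theta$ gives (\ref{cid}). Thus the middle term of (\ref{cbd}) equals
\[
t^2(1-\theta)+(1-t)^2\theta+\frac{\theta(1-\theta)}{L-1}.
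\]
The lower bound is now clear. Replacing $L-1$ by $1$ turns this expression into $t^2+(1-t)^2-(1-t-\theta)^2$, which gives the upper bound.
\end{proof}

By Lemma~\ref{one}, each $K_j^\circ$ maximizes $c_{N_j}(k)-(1-2t)k$. Since all distributions have the same sum, $\bK^\circ$ maximizes $\sum_jc_{N_j}(K_j)$. From $K=t(N-m)+\Theta$ and $N-K=(1-t)(N-m)+m-\Theta$ we get
\[
\frac{K(N-K)}{N-m}=(N-m)t(1-t)+t(m-\Theta)+(1-t)\Theta+\frac{\Theta(m-\Theta)}{N-m}.
\]
The left-hand side is $N^2\cB/r$. Comparing with the sum of (\ref{cid}) over the strata, we find
\begin{equation}\label{Amax}
N^2\cA=r\sum_{j=1}^mc_{N_j}(K_j^\circ)=r\max_{\bK}\sum_{j=1}^mc_{N_j}(K_j).
\end{equation}
As $c_L(k)=c_L(L-k)$, none of $R$, $\cM$ and $\cA$ changes when $K$ is replaced by $N-K$. In proving statements about them we may therefore assume $K\le N/2$.

The second lemma is the standard duality for separable concave integer problems; for its use in apportionment, cf.\ Gaffke and Pukelsheim (2008).

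\begin{lem}\label{dual}
If $K\le N/2$ and $x_j\in(0,N_j]$ for all $j$, then
\[
\max_{\bK}\sum_{j=1}^m\Bigl(\frac{N_j}{x_j}-1\Bigr)c_{N_j}(K_j)
=\min_{\lambda\ge0}\Bigl\{\lambda K+\sum_{j=1}^m\phi_{N_j}(x_j)\Bigr\}.
\]
The minimum is attained at one of the $N$ increments $(N_j/x_j-1)\bigl(c_{N_j}(k)-c_{N_j}(k-1)\bigr)$.
\end{lem}

\begin{proof}
The inequality `$\le$' is immediate from (\ref{phi}). By (\ref{incr}), the increments of stratum $j$ are nonincreasing in $k$, and at least $N_j/2$ of them are nonnegative. Select $K$ largest increments among all $N$, in such a way that those of stratum $j$ are its first $K_j$. Let $\lambda$ be the smallest one selected. Then $\lambda\ge0$, and $K_j$ attains the maximum defining $\phi_{N_j}(x_j)$ for every $j$. This gives equality.
\end{proof}

Fix $\lambda\ge0$. The function $\phi_L$ is nonnegative, and convex as a maximum of convex functions. Since $c_L(k)\le k$, it vanishes wherever $L/x-1\le\lambda$, in particular at $x=L$. Define the nonincreasing function
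\[
\mu(y)=\frac14\max\Bigl\{\frac1{y^2}-\frac{\lambda^2}{(1-y)^2},\,0\Bigr\},\qquad 0<y<1.
\]
Write $\rho=1/y-1$. If $\lambda\ge\rho$, then $\mu(y)=0$. If $\lambda\le\rho$, then
\begin{equation}\label{mut}
\lambda=\rho(1-2t)\quad\text{and}\quad\mu(y)=\frac{t(1-t)}{y^2}\qquad\text{for some }t\in[0,\tfrac12].
\end{equation}

The third lemma is the heart of the matter. It separates the worth of the last draw from that of the next draw by a quantity that depends on the sampling fraction, and not on the size of the stratum.

\begin{lem}\label{key}
For integers $1\le\nu\le L-1$,
\begin{equation}\label{next}
\phi_L(\nu)-\phi_L(\nu+1)\le\mu(\nu/L).
\end{equation}
If also $\nu\ge2$, then
\begin{equation}\label{last}
\phi_L(\nu-1)-\phi_L(\nu)\ge\mu(\nu/L),
\end{equation}
with strict inequality if $\lambda\le L/\nu-1$.
\end{lem}

\begin{proof}
Put $y=\nu/L$ and $\rho=1/y-1$, and drop the index $L$. If $\lambda>\rho$, then $\phi(\nu)=\phi(\nu+1)=\mu(y)=0$ and both claims are clear. Otherwise take $t$ as in (\ref{mut}) and $k=\lfloor t(L-1)\rfloor+1$. Lemma~\ref{one} applies with $\theta>0$, so
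\[
\phi(\nu)=\rho c(k)-\lambda k\qquad\text{and}\qquad c(k)>Lt(1-t).
\]
Using the same $k$ in $\phi(\nu-1)$ gives
\[
\phi(\nu-1)-\phi(\nu)\ge\frac{Lc(k)}{\nu(\nu-1)}>\frac{L^2t(1-t)}{\nu^2}=\mu(y),
\]
which is (\ref{last}).

For (\ref{next}) we give Nature two replies to the extra draw: keep $k$ red balls, or withdraw one. Put
\[
\tau=\frac{k-1}{L-1}\in[0,t],\qquad h=1-2\tau=c(k)-c(k-1),\qquad\gamma=\frac{L}{\nu(\nu+1)}.
\]
Since $L/(\nu+1)-1=\rho-\gamma$, using $k$ and $k-1$ in $\phi(\nu+1)$ gives
\begin{equation}\label{two}
\phi(\nu)-\phi(\nu+1)\le\min\{\gamma c(k),\,D(t)\},
\end{equation}
where $D(z)=\gamma c(k-1)+2\rho(z-\tau)$. Let
\[
\beta=\frac\gamma\rho=\frac{L}{(\nu+1)(L-\nu)}\in(0,1],\qquad
t^*=\tau+\frac{\beta h}2\in[\tau,\tfrac12],
\]
so that $D(t^*)=\gamma c(k)$.

The function $F(z)=z(1-z)/y^2$ is concave and increasing on $[0,\frac12]$, and $F(t)=\mu(y)$. It therefore suffices to prove
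\begin{equation}\label{ends}
D(\tau)\le F(\tau)\qquad\text{and}\qquad D(t^*)\le F(t^*).
\end{equation}
Indeed, if $t\le t^*$, then (\ref{ends}) and concavity give $D(t)\le F(t)$. If $t\ge t^*$, then $\gamma c(k)\le F(t^*)\le F(t)$. Either way (\ref{two}) yields (\ref{next}).

By (\ref{cid}) with $\tau$ for $t$ and $\theta=0$, and as $\tau\le\frac12$,
\[
c(k-1)=(L-1)\tau(1-\tau)+\tau\le(L+1)\tau(1-\tau).
\]
Since $\gamma(L+1)\le L^2/\nu^2$, the first half of (\ref{ends}) follows.

By (\ref{cid}) with $\tau$ for $t$ and $\theta=1$, we have $4c(k)=L(1-h^2)+(1+h)^2$. Also $1-2t^*=(1-\beta)h$. Hence
\begin{align*}
4y^2(\nu+1)\bigl(F(t^*)-D(t^*)\bigr)
&=(\nu+1)\bigl(1-(1-\beta)^2h^2\bigr)-\nu(1-h^2)-y(1+h)^2\\
&=1+\bigl(\nu-(\nu+1)(1-\beta)^2\bigr)h^2-y(1+h)^2 .
\end{align*}
Now $(\nu+1)(1-\beta)^2\le(\nu+1)(1-\beta)=\nu-y/(1-y)$. So the last line is at least
\[
1+\frac{yh^2}{1-y}-y(1+h)^2=\frac{(1-y-yh)^2}{1-y}\ge0,
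\]
which is the second half of (\ref{ends}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{transfer}]
Assume $K\le N/2$. Condition (\ref{move}) implies $n_j-1\ge1$ and $n_i+1\le N_i-1$. For every $\lambda\ge0$, Lemma~\ref{key} and the monotonicity of $\mu$ give
\[
\phi_{N_j}(n_j-1)-\phi_{N_j}(n_j)\le\mu\Bigl(\frac{n_j-1}{N_j}\Bigr)
\le\mu\Bigl(\frac{n_i+1}{N_i}\Bigr)\le\phi_{N_i}(n_i)-\phi_{N_i}(n_i+1).
\]
So the move does not increase $\sum_l\phi_{N_l}(n_l)$ for any $\lambda$, and Lemma~\ref{dual} gives $R(\bn')\le R(\bn)$.

Each such move changes $\sum_ln_l^2/N_l$ by $(2n_i+1)/N_i-(2n_j-1)/N_j<0$. Hence after finitely many moves, chosen without reference to $p$, no further move is possible. Then
\[
\max_j\frac{n_j-1}{N_j}<\min_i\frac{n_i+1}{N_i},
\]
and any $y$ strictly between these two numbers satisfies $|n_j-yN_j|<1$ for all $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
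By (\ref{V}) and (\ref{Amax}), $R(\bn^\circ)=V(\bn^\circ,\bK^\circ)=\cA$. Let $\bn\ne\bn^\circ$, assume $K\le N/2$, and use Lemma~\ref{dual} to choose $\lambda\ge0$ with
\[
N^2R(\bn)=\lambda K+\sum_j\phi_{N_j}(n_j).
\]
If $\lambda>r$, then $N^2R(\bn)>rK\ge N^2\cA$, by (\ref{Amax}) and $c_L(k)\le k$.

If $\lambda\le r$, consider the convex sequence $\phi_{N_j}(\nu)+\mu(f)\nu$, $\nu=1,\dots,N_j$. By Lemma~\ref{key} it is minimal at $\nu=fN_j$, and strictly larger at every $\nu<fN_j$. The allocations $\bn$ and $\bn^\circ$ have the same sum, so $n_j<fN_j$ for some $j$. Summing over the strata and using Lemma~\ref{dual} again, we obtain
\[
N^2R(\bn)>\lambda K+\sum_j\phi_{N_j}(fN_j)\ge N^2R(\bn^\circ).
\]

For the last assertion, suppose that $0<y<1$ and all $yN_j$ are integers. Then $yN_j-1<y(N_j-1)<yN_j$. So exactly $yN_j$ of the numbers $i/(N_j-1)$ of stratum $j$ are less than $y$, and the others are greater than $y$. In particular,
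\begin{equation}\label{cut}
\tau_{yN}<y<\tau_{yN+1}.
\end{equation}
With $y=p$ this shows that $K_j^\circ=pN_j$ and that we may take $t=p$. Then $\theta_j=p$ for all $j$, and the bracket in (\ref{A}) becomes
\[
p(1-p)\Biggl(\sum_{j=1}^m\frac1{N_j-1}-\frac{m^2}{N-m}\Biggr)
=\frac{p(1-p)}{N-m}\sum_{j=1}^m\frac{N-mN_j}{N_j-1}.
\]
This is (\ref{exact}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{saddle}]
The first inequality is contained in Theorem~\ref{main}. For the second, write $C_j=c_{N_j}(K_j^\circ)$. We claim that $t\in[\tau_K,\tau_{K+1}]$ can be chosen such that, with $v=t(1-t)$,
\begin{equation}\label{window}
N_jv\le C_j\le N_jv+v/f\qquad\text{for all }j.
\end{equation}
Under (a), take $t=p$. Then $C_j-N_jv=vN_j/(N_j-1)$, and $fN_j\le N_j-1$ gives (\ref{window}).

Under (b) we have $f\le\frac12$. By (\ref{cut}) with $y=f$ and $y=1-f$, also $\tau_{K+1}>f$ and $\tau_K<1-f$. So we can take $t\in[f,1-f]$. Then
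\[
t^2+(1-t)^2\le\max(t,1-t)=\frac v{\min(t,1-t)}\le\frac vf,
\]
and (\ref{window}) follows from (\ref{cbd}).

With $\nu_j=fN_j$, (\ref{window}) implies
\[
\frac{N_jC_j}{\nu_j(\nu_j+1)}\le\frac v{f^2}\le\frac{N_jC_j}{\nu_j^2}.
\]
Hence the convex sequence $N_jC_j/\nu+v\nu/f^2$, $\nu=1,\dots,N_j$, is minimal at $\nu=\nu_j$. Summing over $j$ gives $V(\bn,\bK^\circ)\ge V(\bn^\circ,\bK^\circ)=\cA$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Assume $K\le N/2$. By Lemma~\ref{dual} and an interchange of two minima,
\[
N^2\cM=\min_{\lambda\ge0}\Bigl\{\lambda K+\min_{\bn}\sum_j\phi_{N_j}(n_j)\Bigr\}.
\]
As $\phi_{N_j}(N_j)=0$, the term $\phi_{N_j}(n_j)$ is the sum of the last $N_j-n_j$ differences $\phi_{N_j}(\nu)-\phi_{N_j}(\nu+1)$. By convexity these are the smallest differences of stratum $j$. The inner minimum is therefore $S(\lambda)$, which proves (\ref{formula}). Lemma~\ref{dual}, applied to a minimax allocation, supplies a minimizing $\lambda$ of the stated form.

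We turn to (\ref{round}). By (\ref{Amax}) and Lemma~\ref{dual} with $x_j=fN_j$,
\[
N^2\cA=\min_{\lambda\ge0}\Bigl\{\lambda K+\sum_j\phi_{N_j}(fN_j)\Bigr\}.
\]
Put $E_L(\nu)=\phi_L(\nu)-\phi_L(fL)+\mu(f)(\nu-fL)$. For every allocation,
\[
\sum_j\phi_{N_j}(n_j)=\sum_j\phi_{N_j}(fN_j)+\sum_jE_{N_j}(n_j).
\]
If $fL$ is an integer, then $E_L(\nu)\ge E_L(fL)=0$ for $\nu=1,\dots,L$, by Lemma~\ref{key} and convexity. So it suffices to prove, for nonintegral $fL>1$ and all $\lambda\ge0$, that
\begin{align}
E_L(\nu)&\ge-\frac1{f^2L}&&\text{for }\nu=1,\dots,L,\label{Elow}\\
E_L(\nu)&\le\frac3{2f^3(1-f)L}&&\text{for }\nu=\lfloor fL\rfloor,\ \lceil fL\rceil.\label{Eup}
\end{align}

We need two estimates. First, $\phi_L$ is continuous and piecewise smooth. Where it is differentiable, $-\phi_L'(x)=Lc_L(k)/x^2$ for any maximizer $k$ in (\ref{phi}). Taking $k=0$ if $\lambda\ge L/x-1$, and otherwise using (\ref{mut}) and Lemma~\ref{one}, we get
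\begin{equation}\label{deriv}
\mu(x/L)\le-\phi_L'(x)\le\mu(x/L)+L/x^2 .
\end{equation}
Second, let $0<y\le z<1$. As a function of $\lambda$, the difference $\mu(y)-\mu(z)$ is nondecreasing up to $\lambda=1/z-1$ and nonincreasing afterwards. With $q=(1/z-1)/(1/y-1)\le1$, it follows that
\begin{equation}\label{lip}
\mu(y)-\mu(z)\le\frac{1-q^2}{4y^2}\le\frac{1-q}{2y^2}=\frac{z-y}{2y^2z(1-y)}.
\end{equation}

Now $E_L(\nu)=\int_{fL}^\nu\bigl(\mu(f)+\phi_L'(x)\bigr)\,dx$. By (\ref{deriv}) and the monotonicity of $\mu$, this is nonnegative for $\nu\le fL$, and at least $-1/(f^2L)$ for $\nu=\lceil fL\rceil$. For $\lceil fL\rceil\le\nu\le L-1$, (\ref{next}) gives $E_L(\nu+1)-E_L(\nu)\ge\mu(f)-\mu(\nu/L)\ge0$. This proves (\ref{Elow}).

For $\nu=\lceil fL\rceil$, (\ref{deriv}) and (\ref{lip}) give
\[
E_L(\nu)\le\int_{fL}^{\nu}\frac{x/L-f}{2f^3(1-f)}\,dx\le\frac1{4f^3(1-f)L}.
\]
For $\nu=\lfloor fL\rfloor$ we have $\nu\ge fL/2$, and they give
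\[
E_L(\nu)\le\int_\nu^{fL}\Bigl(\frac{2(f-x/L)}{f^3(1-f)}+\frac L{x^2}\Bigr)dx
\le\frac1{f^3(1-f)L}+\frac2{f^2L}.
\]
Since $f(1-f)\le\frac14$, this proves (\ref{Eup}), and with it (\ref{round}).
\end{proof}

\begin{proof}[Proof of (\ref{asym})]
The numbers $fN_j\ge1$ have the integer sum $n$, so they can be rounded to an allocation, and (\ref{round}) applies. By Cauchy--Schwarz, $m^2/(N-m)\le\sum_j1/(N_j-1)$. So each of the two terms in the bracket of (\ref{A}) lies between $0$ and $\frac14\sum_j1/(N_j-1)$. Together with (\ref{round}) this yields
\[
|\cM-\cB|\le\frac{Cm}{N^2\min_jN_j},
\]
with $C$ depending on $\varepsilon$ only. On the other hand,
\[
\cB-\var\frac Yn=\frac{m-1}{N-m}\var\frac Yn\ge\frac{(m-1)\,r\,p(1-p)}{N^2}.
\]
Dividing the first display by the second gives (\ref{asym}).
\end{proof}

\section*{References}
\begin{enumerate}
\item Aggarwal, O.P. (1959). Bayes and minimax procedures in sampling from finite and infinite populations, I. {\em Ann. Math. Statist.} {\bf 30}, 206--218.
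\item Armitage, P. (1947). A comparison of stratified with unrestricted random sampling from a finite population. {\em Biometrika} {\bf 34}, 273--280.
\item Balinski, M.L. and Young, H.P. (1982). {\em Fair Representation}. Yale University Press, New Haven.
\item Cochran, W.G. (1963). {\em Sampling Techniques}. Wiley, New York.
\item Dalton, H. (1920). The measurement of the inequality of incomes. {\em Economic Journal} {\bf 30}, 348--361.
\item Evans, W.D. (1951). On stratification and optimum allocations. {\em J. Amer. Statist. Assoc.} {\bf 46}, 95--104.
\item Gaffke, N. and Pukelsheim, F. (2008). Divisor methods for proportional representation systems: an optimization approach to vector and matrix apportionment problems. {\em Math. Social Sci.} {\bf 56}, 166--184.
\item Klaassen, C.A.J. and Lenstra, A.J. (2008). Why stratification may hurt, \& how much. arXiv:0802.2087.
\item Pukelsheim, F. (1997). Efficient rounding of sampling allocations. {\em Statist. Probab. Lett.} {\bf 35}, 141--143.
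\item Sieradzki, D. and Zieli\'nski, W. (2019). Cost issue in estimation of proportion in a finite population divided among two strata. arXiv:1903.09935.
\item Stenger, H. (1989). Asymptotic analysis of minimax strategies in survey sampling. {\em Ann. Statist.} {\bf 17}, 1301--1314.
\item Wright, T. (2012). The equivalence of Neyman optimum allocation for sampling and equal proportions for apportioning the U.S. House of Representatives. {\em Amer. Statist.} {\bf 66}, 217--224.
\end{enumerate}

\end{document}
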